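# Convergence of the SRMIL and SMRMIL methods without Lipschitz gradients or bounded level sets, and their sharp worst-case constant under exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cai, Yue and Mo proved that the spectral conjugate gradient methods SRMIL and SMRMIL satisfy $\liminf\|g_k\|=0$ under the standard Wolfe and Armijo line searches, provided that the level set is bounded and the gradient is Lipschitz continuous. We obtain this conclusion for every continuously differentiable function that is bounded below. Bounded iterates converge to a single stationary point if the function also has the Kurdyka–Łojasiewicz property. Under the Armijo search every cluster point is stationary. Under the Wolfe search this can fail, even for a smooth function of two variables satisfying the original assumptions. For an $L$-Lipschitz gradient we prove explicit $O(\epsilon^{-2})$ iteration bounds under both searches. Under exact line search, where both methods become the RMIL method, we show that the worst value of $\min_{k\le N}\|g_k\|^2/\big(L(f(x_1)-\inf f)\big)$ is asymptotic to $2(1+p)/N$, where $p$ is the real root of $p^3=p+1$.

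**Keywords:** unconstrained optimization; spectral conjugate gradient methods; global convergence; worst-case complexity; image denoising

**Mathematics Subject Classification:** 65K10, 90C30, 90C60

## 1. Introduction

We consider the unconstrained optimization problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$
in which $f$ has a continuous gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method computes
$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$
with $d_1=-g_1$ and $d_k=-g_k+\beta_kd_{k-1}$. A spectral conjugate gradient method also rescales the term $-g_k$.

The RMIL parameter and its modification MRMIL are due to Rivaie et al. [1, 2]. Dai [3] found a gap in the original convergence proof and repaired it by truncating the parameter. Truncated versions were studied further in [4, 5], and three-term versions in [6]. Recently, Cai, Yue and Mo [7] inserted the untruncated parameters into the spectral direction of Zhang, Zhou and Li [8], and named the resulting methods SRMIL and SMRMIL. Their main result [7, Theorem 3.1] is that $\liminf\|g_k\|=0$ under the standard Wolfe or Armijo line search, if the level set is bounded and the gradient is Lipschitz continuous near it.

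Stronger guarantees are known for conjugate gradient methods with restart tests. Complexity bounds of order $\epsilon^{-2}$ were obtained by Chan–Renous-Legoubin and Royer [9], by Neumaier, Kimiaei and Azmi [10], and, for a spectral family, by Mohammad et al. [11]. The last paper also proves $\|g_k\|\to0$ under the Wolfe search. These analyses assume a Lipschitz gradient and use the restarts to control the angle between $d_k$ and $-g_k$.

Exact worst-case constants on smooth nonconvex functions are known for the gradient method with fixed steps [12]. For conjugate gradient methods, the closest work we know is that of Das Gupta et al. [13], who analyze the Polak–Ribière–Polyak and Fletcher–Reeves methods with exact line search on strongly convex functions. Examples of nonconvergence for other conjugate gradient methods were given by Powell [14] and recently by Diao [15].

In this paper we keep the SRMIL and SMRMIL methods unchanged. For $f$ continuously differentiable and bounded below, we prove the following.

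- Under either inexact search, the theorem of [7] holds without both of its assumptions. Under the Armijo search, every cluster point is stationary (Theorem 3.1).
- Under either inexact search, bounded iterates of a Kurdyka–Łojasiewicz function have finite length and converge to a stationary point (Theorem 3.2).
- For a Lipschitz gradient, the standard nonconvex, convex and linear rates of steepest descent hold up to a factor of $2.57$ for SRMIL and $3.48$ for SMRMIL. Under exact line search the factor is $1+p=2.3247\ldots$, where $p^3=p+1$ (Theorem 3.3).
- Under the Wolfe search, $\liminf$ cannot be replaced by $\lim$, even under the assumptions of [7] (Theorem 4.1).
- Under exact line search, the constant in the nonconvex bound is the best possible (Theorem 4.2).

In the example of Theorem 4.1 the angle between $d_k$ and $-g_k$ comes arbitrarily close to a right angle. The results for the Wolfe search therefore cannot be derived from a uniform angle condition.

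Section 2 recalls the methods and proves two estimates for their directions. Section 3 contains the convergence analysis, and Section 4 constructs the worst-case problems. Section 5 applies the results to image denoising, and Section 6 concludes.

## 2. Motivation and algorithms

The parameters of [1, 2] are
$$\beta_k^{\rm RMIL}=\frac{g_k^T(g_k-g_{k-1})}{\|d_{k-1}\|^2},\qquad 
\beta_k^{\rm MRMIL}=\frac{g_k^T(g_k-g_{k-1}-d_{k-1})}{\|d_{k-1}\|^2}. \tag{2.1}$$
As in Cheng [16], we write the spectral direction by means of a projection:
$$d_1=-g_1,\qquad d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1}\quad(k\ge2). \tag{2.2}$$
Thus $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|\ge\|g_k\|$.

The standard Wolfe search, with $0<\rho<\sigma<1$, accepts any $\alpha_k>0$ such that
$$f(x_k+\alpha_kd_k)\le f(x_k)+\rho\alpha_kg_k^Td_k, \tag{2.3}$$
$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$
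The standard Armijo search, with $\rho,\delta\in(0,1)$, takes the largest $\alpha_k\in\{1,\delta,\delta^2,\dots\}$ satisfying (2.3). By an exact search we mean that $\alpha_k$ is either a global minimizer or the first stationary point of $\alpha\mapsto f(x_k+\alpha d_k)$ on $(0,\infty)$. When this search is used, such a step is assumed to exist. It gives $g_{k+1}^Td_k=0$, so both methods then coincide with the RMIL method.

**Algorithm 1** (SRMIL and SMRMIL [7])

- **Step 0.** Choose $x_1$ and a line search, and put $k=1$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Form $d_k$ by (2.2), with $\beta_k^{\rm RMIL}$ for SRMIL and $\beta_k^{\rm MRMIL}$ for SMRMIL.
- **Step 3.** Find $\alpha_k$, form $x_{k+1}$ by (1.2), increase $k$ by one and go to Step 1.

We assume $g_k\neq0$ for all indices considered, and use the notation
$$a_k=\|g_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad c_k=\frac{a_k}{\|d_k\|},\qquad s_k=\sqrt{1-c_k^2},\qquad b_k=a_kc_k=-g_k^Tu_k .$$
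Here $c_k$ and $s_k$ are the cosine and sine of the angle between $d_k$ and $-g_k$, and $b_k$ is the rate of descent along $u_k$.

The proof in [7] bounds $\|d_k\|$ from above, which requires bounded gradients. We bound $b_k$ from below instead. The next two lemmas are purely algebraic and require no assumption on $f$. Put $\kappa=0$ for SRMIL and $\kappa=1/2$ for SMRMIL.

**Lemma 2.1.** *For arbitrary step lengths and $k\ge2$,*
$$\frac{s_k}{c_k}\le\kappa+\frac{a_k+a_{k-1}}{\|d_{k-1}\|}, \tag{2.5}$$
$$b_k\ge\tfrac13\min\{a_k,\|d_{k-1}\|\}\ge\tfrac13\min\{a_k,a_{k-1}\}. \tag{2.6}$$
*If $g_k^Td_{k-1}=0$, then also*
$$\frac{s_k}{c_k}\le\frac{a_k+a_{k-1}s_{k-1}}{\|d_{k-1}\|}. \tag{2.7}$$

*Proof.* Let $\psi$ be the angle between $g_k$ and $d_{k-1}$. The two terms in (2.2) are orthogonal, so
$$\frac{s_k}{c_k}=\frac{|\beta_k|\,\|d_{k-1}\|\sin\psi}{a_k}.$$
By (2.1),
$$|\beta_k^{\rm RMIL}|\le\frac{a_k(a_k+a_{k-1})}{\|d_{k-1}\|^2},\qquad |\beta_k^{\rm MRMIL}-\beta_k^{\rm RMIL}|=\frac{a_k|\cos\psi|}{\|d_{k-1}\|}.$$
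Since $|\cos\psi|\sin\psi\le1/2$, this proves (2.5).

If $g_k^Td_{k-1}=0$, the two parameters agree. The component of $g_{k-1}$ orthogonal to $d_{k-1}$ has length $a_{k-1}s_{k-1}$, so $|g_k^Tg_{k-1}|\le a_ka_{k-1}s_{k-1}$. This proves (2.7).

Finally, for $0<m\le a_k$ we have
$$\frac{m^2}{b_k^2}=\frac{m^2}{a_k^2}\Big(1+\frac{s_k^2}{c_k^2}\Big)\le1+\Big(\frac{m\,s_k}{a_kc_k}\Big)^2. \tag{2.8}$$
For $m=\min\{a_k,\|d_{k-1}\|\}$, inequality (2.5) gives $ms_k/(a_kc_k)\le\kappa+2\le5/2$. Hence $m^2/b_k^2<9$, which is (2.6). □

On average the directions are better than (2.6) indicates, because a small $c_{k-1}$ weakens the contribution of $d_{k-1}$ to $d_k$. To quantify this, define a function $H$ on $[0,1]$ and a number $\bar z\in(0,1)$ by the following table, where $p=1.3247\ldots$ is the real root of $p^3=p+1$.

| Setting | $H(z)$ | $\bar z$ |
|---|---|---|
| SRMIL, arbitrary steps | $4z$ | $(\sqrt{17}-1)/8\approx0.3904$ |
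| SMRMIL, arbitrary steps | $(\frac12+2\sqrt z)^2$ | the root of (2.9), $\approx0.2878$ |
| Either method, exact search | $z(1+\sqrt{1-z})^2$ | $z_*=1/(1+p)\approx0.4302$ |

In each row,
$$\bar z\,(1+H(\bar z))=1. \tag{2.9}$$
For the last row, put $s=1/p$. Then $s^3+s^2=1$ and $z_*=s^3=1-s^2$. Therefore $z_*(1+s)=s$ and $z_*H(z_*)=s^2=1-z_*$.

**Lemma 2.2.** *Let $\mu_k=\min_{j\le k}\|g_j\|$. In each of the three settings,*
$$\sum_{k=1}^N\frac{b_k^2}{\mu_k^2}\ge\bar zN\qquad(N\ge1). \tag{2.10}$$

*Proof.* Put $z_k=b_k^2/\mu_k^2$, so that $z_1=1$ and $z_k\ge c_k^2$. Since $1/\|d_{k-1}\|=c_{k-1}/a_{k-1}$, inequality (2.5) gives
$$\frac{\mu_ks_k}{a_kc_k}\le\kappa+c_{k-1}\Big(\frac{\mu_k}{a_{k-1}}+\frac{\mu_k}{a_k}\Big)\le\kappa+2c_{k-1}.$$
Under exact search, (2.7) gives the bound $c_{k-1}(1+s_{k-1})$ in the same way. By (2.8) with $m=\mu_k$,
$$z_k\ge G(c_{k-1}^2),\qquad\text{where } G=\frac1{1+H}.$$

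In each setting $H$ is nonnegative and concave. In the third, this follows from $H(z)=2z-z^2+2z\sqrt{1-z}$. Hence $G$ is convex. Also $H'(\bar z)>0$; in the third setting $H$ has positive derivative on $(0,3/4)$. Thus $\lambda=-G'(\bar z)$ is positive. By (2.9), $G(\bar z)=\bar z$, and the tangent inequality at $\bar z$ reads
$$G(z)\ge(1+\lambda)\bar z-\lambda z\qquad(0\le z\le1).$$

Taking $z=c_{k-1}^2\le z_{k-1}$ gives $z_k+\lambda z_{k-1}\ge(1+\lambda)\bar z$ for $k\ge2$. Taking $z=0$ gives $z_1=1\ge G(0)\ge(1+\lambda)\bar z$. Adding these inequalities, we obtain
$$(1+\lambda)\sum_{k=1}^Nz_k\ge z_1+\sum_{k=2}^N(z_k+\lambda z_{k-1})\ge(1+\lambda)\bar zN.\qquad\square$$

## 3. Convergence analysis

Let $\Omega=\{x:f(x)\le f(x_1)\}$. The assumptions in [7] are **(A1)** $\Omega$ is bounded, and **(A2)** $g$ is Lipschitz continuous in a neighborhood of $\Omega$. Our basic assumption is weaker.

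**(B1)** $f$ is continuously differentiable on $\mathbb R^n$ and $f_{\inf}=\inf f>-\infty$.

Some statements also involve the modulus
$$\omega(r)=\sup\{\|g(y)-g(x)\|:\ x\in\Omega,\ y\in\mathbb R^n,\ \|y-x\|\le r\}.$$

**(B2)** $\omega(r)\to0$ as $r\to0$.

**(B3)** $\omega(r)\le Lr$ for some $L>0$ and all $r>0$.

For continuously differentiable $f$, assumption (A1) alone implies (B1) and (B2), by compactness. Together, (A1) and (A2) give $\omega(r)=O(r)$ as $r\to0$. Assumption (B3) holds when $g$ is $L$-Lipschitz on $\mathbb R^n$.

Write $\ell_k=\|x_{k+1}-x_k\|$ and $\Delta_k=f(x_k)-f(x_{k+1})$. The following lemma is a version of the classical line search argument (see Wolfe [17]). For the Wolfe search put $\delta=1$ and $\tau=1-\sigma$. For the Armijo search put $\tau=1-\rho$.

**Lemma 3.1.** *Let (B1) hold, and use the standard Wolfe or Armijo search. Then*
$$\Delta_k\ge\rho b_k\ell_k, \tag{3.1}$$
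*and for each $k$, either $\ell_k\ge b_k$ or there is a point $w_k$ with*
$$\|w_k-x_k\|\le\ell_k/\delta,\qquad\|g(w_k)-g_k\|\ge\tau b_k. \tag{3.2}$$
*Moreover, $b_k\to0$ along every subsequence on which $x_k$ converges. Under (B2), $b_k\to0$ along the whole sequence.*

*Proof.* Inequality (3.1) restates (2.3).

**Case I (Wolfe).** By (2.4), $(g_{k+1}-g_k)^Tu_k\ge(1-\sigma)b_k$. Take $w_k=x_{k+1}$.

**Case II (Armijo).** If $\alpha_k=1$, then $\ell_k=\|d_k\|\ge b_k$. Otherwise $\alpha_k/\delta$ violates (2.3). The mean value theorem then gives a point $w_k$ between $x_k$ and $x_k+(\ell_k/\delta)u_k$ with $g(w_k)^Tu_k>-\rho b_k$. This implies (3.2).

Now suppose that $b_k\ge\gamma>0$ on an infinite index set. Since $\sum\Delta_k<\infty$, (3.1) gives $\ell_k\to0$ on this set. For its large indices (3.2) therefore holds, with $\|w_k-x_k\|\to0$ and $\|g(w_k)-g_k\|\ge\tau\gamma$. This is impossible if $x_k$ converges on the set, and it is impossible under (B2). □

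**Theorem 3.1.** *Let (B1) hold, and let $\{x_k\}$ be generated by SRMIL or SMRMIL with the standard Wolfe or Armijo search.*

*(i) We have $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) Under (B2), $\min\{\|g_{k-1}\|,\|g_k\|\}\to0$. If $\omega(r)=O(r^\nu)$ as $r\to0$ for some $\nu\in(0,1]$, then this minimum is at least $\epsilon$ for only $O(\epsilon^{-1-1/\nu})$ indices $k$, as $\epsilon\to0$.*

*(iii) Suppose that $\sup_k\alpha_k<\infty$, as is always the case for the Armijo search. Then every cluster point of $\{x_k\}$ is stationary. If (B2) also holds, then $\|g_k\|\to0$.*

*Proof.* (i) Otherwise $a_k\ge\gamma>0$ for all $k$, and (2.6) gives $b_k\ge\gamma/3$. By (3.1), $\sum\ell_k<\infty$, so $\{x_k\}$ converges. Lemma 3.1 now gives $b_k\to0$, a contradiction.

(ii) The first assertion follows from (2.6) and Lemma 3.1. If $\min\{a_{k-1},a_k\}\ge\epsilon$, then $b_k\ge\epsilon/3$, so either $\ell_k\ge\epsilon/3$ or $\omega(\ell_k/\delta)\ge\tau\epsilon/3$. For small $\epsilon$, both alternatives give $\ell_k\ge\gamma\epsilon^{1/\nu}$, with $\gamma>0$ independent of $k$ and $\epsilon$. Hence $\Delta_k\ge(\rho\gamma/3)\epsilon^{1+1/\nu}$. The count follows from $\sum\Delta_k\le f(x_1)-f_{\inf}$.

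(iii) Suppose that $a_k\ge\gamma>0$ on an infinite index set, and that either $x_k$ converges on this set or (B2) holds. All limits below are taken along this set. Lemma 3.1 gives $b_k\to0$, so the first inequality of (2.6) forces $\|d_{k-1}\|\to0$. Consequently $a_{k-1}\to0$ and $\ell_{k-1}=\alpha_{k-1}\|d_{k-1}\|\to0$. Continuity of $g$ at the limit point, or (B2), yields $\|g_k-g_{k-1}\|\to0$. Thus $a_k\to0$, a contradiction. □

We next consider the iterates themselves. The function $f$ has the *Kurdyka–Łojasiewicz (KL) property* at $\bar x$ if
$$\varphi'(f(x)-f(\bar x))\,\|g(x)\|\ge1 \tag{3.3}$$
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$. Here $\eta>0$, and $\varphi$ is some continuous concave function on $[0,\eta)$ that vanishes at $0$ and has a positive continuous derivative on $(0,\eta)$. Real analytic functions and continuously differentiable semialgebraic functions have this property everywhere.

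We use the following fact [18, Lemma 6]. If $f$ is constant on a compact set and has the KL property at each of its points, then (3.3) holds on a neighborhood of that set with a single pair $\eta,\varphi$. The summation below is that of Absil, Mahony and Andrews [19], with (2.6) in place of their angle condition.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $\{x_k\}$ is bounded and that $f$ has the KL property at each of its cluster points. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a stationary point.*

*Proof.* The values $f(x_k)$ decrease strictly to a limit $\bar f$. Put $e_k=f(x_k)-\bar f>0$. The cluster set is compact, $f$ equals $\bar f$ on it, and the distance from $x_k$ to it tends to zero. Hence $\varphi'(e_k)a_k\ge1$ for all large $k$.

By concavity, $\varphi'(e_k)\ge\varphi'(e_{k-1})$, so also $\varphi'(e_k)a_{k-1}\ge1$ for all large $k$. Now (2.6) gives $\varphi'(e_k)b_k\ge1/3$, and (3.1) gives
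$$\varphi(e_k)-\varphi(e_{k+1})\ge\varphi'(e_k)\Delta_k\ge\frac\rho3\,\ell_k .$$
Summation shows that $\sum\ell_k<\infty$. The limit is stationary by Theorem 3.1(i). □

For the rates, define
$$C=\begin{cases}\min\{(1-\sigma^2)/2,\ 2\rho(1-\rho)\}&\text{for the Wolfe search},\\ \rho\min\{L,\ 2\delta(1-\rho)\}&\text{for the Armijo search},\\ 1/2&\text{for the exact search}.\end{cases}$$

**Theorem 3.3.** *Let (B1) and (B3) hold. Use SRMIL or SMRMIL with one of the three searches, and take $\bar z$ from the table in Section 2. For every $N\ge1$ the following hold.*

*(i) We have*
$$\min_{k\le N}\|g_k\|^2\le\frac{L\,(f(x_1)-f_{\inf})}{C\bar zN}. \tag{3.4}$$

*(ii) If $\|g(x)\|^2\ge2m(f(x)-f_{\inf})$ on $\Omega$ for some $m>0$, then*
$$f(x_{N+1})-f_{\inf}\le(f(x_1)-f_{\inf})\exp(-2C\bar zmN/L).$$

*(iii) If $f$ is convex and $\Omega$ has diameter $B<\infty$, then $f(x_{N+1})-f_{\inf}\le LB^2/(C\bar zN)$.*

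*Proof.* By (B3), for all $r\ge0$,
$$g(x_k+ru_k)^Tu_k\le-b_k+Lr,\qquad f(x_k+ru_k)\le f(x_k)-b_kr+\tfrac12Lr^2. \tag{3.5}$$
We first show that $\Delta_k\ge Cb_k^2/L$.

**Case I (Wolfe).** Put $t=L\ell_k/b_k$. By (2.4) and (3.5), $t\ge1-\sigma$. By (3.1) and (3.5),
$$L\Delta_k/b_k^2\ge\max\{\rho t,\ t-t^2/2\}.$$
If $t\ge2(1-\rho)$, then $\rho t\ge C$. Otherwise $t\in[1-\sigma,2(1-\rho)]$. On this interval the concave function $t-t^2/2$ is at least the smaller of its endpoint values, which is $C$.

**Case II (Armijo).** If $\alpha_k=1$, then $\ell_k\ge b_k$. Otherwise the step of length $\ell_k/\delta$ was rejected, and (3.5) gives $\ell_k>2\delta(1-\rho)b_k/L$. In both situations the claim follows from (3.1).

**Case III (exact).** By (3.5), the first stationary point on the ray has $r\ge b_k/L$, and $f$ decreases up to that point. Both kinds of exact step therefore satisfy
$$f(x_{k+1})\le f(x_k+(b_k/L)u_k)\le f(x_k)-b_k^2/(2L).$$

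Combining the claim with Lemma 2.2 gives
$$\sum_{k=1}^N\frac{\Delta_k}{\mu_k^2}\ge\frac{C\bar zN}{L}. \tag{3.6}$$
Part (i) follows because $\mu_k\ge\mu_N$.

For the other parts put $e_k=f(x_k)-f_{\inf}$. This sequence decreases, and we may assume $e_{N+1}>0$. In (ii) we have $\mu_k^2\ge2me_k$, and hence
$$\frac{\Delta_k}{\mu_k^2}\le\frac1{2m}\log\frac{e_k}{e_{k+1}}.$$
In (iii), convexity gives $e_j\le Ba_j$ for every $j$. Thus $\mu_k\ge e_k/B$, and
$$\frac{\Delta_k}{\mu_k^2}\le B^2\Big(\frac1{e_{k+1}}-\frac1{e_k}\Big).$$
Inserting these bounds into (3.6) completes the proof. □

For steepest descent the same proof applies with $\bar z=1$. The factors quoted in the introduction are the values of $1/\bar z$, rounded up.

## 4. Worst-case unconstrained optimization problems

We now construct two problems in the plane. In both, we first prescribe the gradients and directions and then build a function that realizes them. This strategy goes back to Powell [14].

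Let $J$ be the counterclockwise rotation by $\pi/2$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis. Given a unit vector $u_0$, numbers $a_k>0$ and signs $\chi_k\in\{-1,1\}$, define angles $\theta_k\in(-\pi/2,\pi/2)$ and unit vectors $n_k,u_k$ by
$$\theta_1=0,\qquad\tan\theta_{k+1}=\Big(\frac{a_{k+1}}{a_k}-\chi_k\chi_{k+1}\sin\theta_k\Big)\cos\theta_k, \tag{4.1}$$
$$n_k=\chi_kJu_{k-1},\qquad u_k=\cos\theta_k\,n_k+\sin\theta_k\,u_{k-1}. \tag{4.2}$$
Thus $u_k$ is obtained by rotating $u_{k-1}$ through the angle $\chi_k(\pi/2-\theta_k)$.

**Lemma 4.1.** *Suppose that $x_{k+1}=x_k+\ell_ku_k$ with $\ell_k>0$, and that $g(x_k)=-a_kn_k$. Then, for both parameters in (2.1), formula (2.2) gives $d_k=(a_k/\cos\theta_k)u_k$. Moreover, $g_{k+1}^Td_k=0$ and $b_k=a_k\cos\theta_k$.*

*Proof.* The formula for $d_1$ is clear. If it holds for $d_k$, then $g_{k+1}^Td_k=0$ because $n_{k+1}\perp u_k$. By (4.2), $n_{k+1}^Tn_k=\chi_k\chi_{k+1}\sin\theta_k$. Both parameters therefore satisfy
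$$\beta_{k+1}\|d_k\|=a_{k+1}\big(a_{k+1}-\chi_k\chi_{k+1}a_k\sin\theta_k\big)\frac{\cos\theta_k}{a_k}=a_{k+1}\tan\theta_{k+1}.$$
Hence $d_{k+1}=a_{k+1}(n_{k+1}+\tan\theta_{k+1}\,u_k)=(a_{k+1}/\cos\theta_{k+1})u_{k+1}$. The formula for $b_k$ follows from (4.2). □

Fix a smooth function $\zeta$ that is supported in the open unit disk and equals $1$ near the origin.

### 4.1. Nonstationary cluster points under the Wolfe search

The first function is a sum of corrections with disjoint supports. This device was also used recently for the DFP method in [20].

**Theorem 4.1.** *There are a function $f\in C^\infty(\mathbb R^2)$, with bounded level sets and a globally Lipschitz gradient, and a run common to SRMIL and SMRMIL with the following properties. Every step satisfies (2.3) and (2.4) for all $0<\rho<\sigma<1$, and ends at a strict local minimizer of $f$ on the search ray. Moreover,*
$$\|g_{2j}\|=1\qquad\text{for all }j\ge1.$$
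*In particular, the run has nonstationary cluster points.*

*Proof.* Fix a large integer $j_0$, and put
$$\epsilon_j=2^{-(j+j_0)^2},\qquad h_j=2^{-(j+j_0)},\qquad q_j=\frac1{j+j_0}.$$
The constants in $O(\cdot)$ below do not depend on $j$ or $j_0$.

*Directions.* In (4.1) take $\chi_k=1$, $a_{2j-1}=\epsilon_j$ and $a_{2j}=1$. If $|\theta_{2j-1}|\le\pi/4$, then
$$\tan\theta_{2j}\ge\frac{1/\epsilon_j-1}{\sqrt2}\ge\frac1{2\epsilon_j},\qquad|\tan\theta_{2j+1}|\le\cos\theta_{2j}\le2\epsilon_j.$$
By induction, $0<\pi/2-\theta_{2j}\le2\epsilon_j$ and $|\theta_{2j+1}|\le2\epsilon_j$ for all $j$. So the path is almost straight at even indices, and it turns left by almost a right angle at odd indices. Since $\sum_{i\ge j}\epsilon_i\le2\epsilon_j$, the vectors $J^{-j}u_{2j-1}$ converge. We choose $u_0$ so that their limit is $\mathbf e_1$. Then
$$J^{-j}u_{2j-1}=\mathbf e_1+O(\epsilon_j),\qquad J^{-j}u_{2j}=\mathbf e_1+O(\epsilon_j). \tag{4.3}$$
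The numbers $b_k=a_k\cos\theta_k$ satisfy $b_{2j-1},b_{2j}\le2\epsilon_j$.

*Points.* Put $x_1=J(-1,-1-h_1)^T$ and $x_{k+1}=x_k+\ell_ku_k$. Choose $\ell_{2j-1}$ so that $J^{-j}x_{2j}$ has first coordinate $q_j$, and choose $\ell_{2j}$ so that $J^{-j}x_{2j+1}$ has first coordinate $1+h_{j+1}$. Since $J^{-1}(y_1,y_2)^T=(y_2,-y_1)^T$, induction with (4.3) gives $1/2\le\ell_k\le2$ and
$$J^{-j}x_{2j-1}=\big(-1+O(h_j),\,-1-h_j\big)^T,\qquad J^{-j}x_{2j}=\big(q_j,\,-1-h_j+O(\epsilon_j)\big)^T. \tag{4.4}$$
Errors do not accumulate, because the second coordinate in the first formula is exact.

The odd points thus approach the corners of the square $[-1,1]^2$, and the even points approach the midpoints of its sides. For large $j_0$, every $x_k$ is within $1/8$ of the corresponding corner or midpoint.

Let $r_{2j-1}=h_j/8$ and $r_{2j}=q_j^2/8$, and let $i>j$. By (4.4), two points $x_{2j-1},x_{2i-1}$ near the same corner are at least $h_j-h_i\ge h_j/2$ apart. Two points $x_{2j},x_{2i}$ near the same midpoint are at least $q_j-q_i\ge q_j^2/2$ apart. Hence the closed disks with centers $x_k$ and radii $r_k$ are disjoint.

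*The function.* Choose $f_0\in C^\infty(\mathbb R^2)$ such that

- $f_0=0$ within distance $1/4$ of each corner;
- $f_0(x)=v^Tx-1$ within distance $1/4$ of each midpoint $v$;
- $f_0(x)=\|x\|^2$ for $\|x\|\ge3$.

With $j=\lceil k/2\rceil$, put $F_k=\sum_{i\ge k}b_i\ell_i=O(\epsilon_j)$ and
$$P_k(x)=F_k-f_0(x_k)-\big(a_kn_k+\nabla f_0(x_k)\big)^T(x-x_k)+\epsilon_j\|x-x_k\|^2.$$
Define
$$f(x)=f_0(x)+\sum_{k\ge1}\zeta\Big(\frac{x-x_k}{r_k}\Big)P_k(x).$$

For odd $k$, the coefficients of $P_k$ are $O(\epsilon_j)$. For $k=2j$, the relevant midpoint is $v=-J^j\mathbf e_2$. By (4.3) and (4.4), $n_k+v=O(\epsilon_j)$ and $f_0(x_k)=O(h_j)$, so the coefficients are $O(h_j)$. For each fixed $m$, the $C^m$ norm of the $k$th summand is therefore at most a constant times $\epsilon_jh_j^{-m}$ for odd $k$, and a constant times $h_jq_j^{-2m}$ for even $k$. Both sequences are summable, so $f\in C^\infty$. Since $f(x)=\|x\|^2$ for $\|x\|\ge3$, the level sets are bounded and the gradient is globally Lipschitz.

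By construction,
$$f(x_k)=F_k,\qquad g(x_k)=-a_kn_k,\qquad\nabla^2f(x_k)=2\epsilon_jI.$$
Lemma 4.1 shows that both methods generate the prescribed directions and that $g_{k+1}^Td_k=0$. So (2.4) holds, and each step ends at a strict local minimizer on its ray. Finally, $\Delta_k=b_k\ell_k=-\alpha_kg_k^Td_k$, which gives (2.3) for every $\rho<1$. □

Thus the minimum over two consecutive gradients in Theorem 3.1(ii) is necessary, and the bound on the step lengths in Theorem 3.1(iii) and the KL hypothesis in Theorem 3.2 cannot be omitted. Dimension two is minimal, since in one variable $d_k=-g_k$ and Lemma 3.1 applies with $b_k=a_k$.

### 4.2. The sharp constant under exact line search

Under exact search, the right side of (3.4) is $2L(f(x_1)-f_{\inf})/(z_*N)$. We show that it is asymptotically attained. The path is a zigzag with unit gradients pointing to alternate sides. Diao [15] uses a path of this type, with different angles, for BFGS-type methods. Here the function must also be built with an asymptotically optimal Lipschitz constant.

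**Theorem 4.2.** *For every $N\ge1$ there are a function $f:\mathbb R^2\to\mathbb R$ with an $L$-Lipschitz gradient, for some $L>0$, and a point $x_1$ with bounded level set $\Omega$, such that the first $N$ exact steps of SRMIL and SMRMIL are uniquely determined and*
$$\min_{k\le N}\|g_k\|^2\ge\frac{2L\,(f(x_1)-f_{\inf})}{z_*N+2}. \tag{4.5}$$
*Consequently, the constant $2/z_*=2(1+p)=4.6494\ldots$ in Theorem 3.3(i) is the best possible for the exact search.*

*Proof.* *Directions.* Take $a_k=1$, $\chi_k=(-1)^k$ and $u_0=\mathbf e_2$, so that $u_1=\mathbf e_1$. Then (4.1) becomes $\theta_{k+1}=T(\theta_k)$, where
$$T(\theta)=\arctan\big((1+\sin\theta)\cos\theta\big),\qquad T'(\theta)=\frac{1-\sin\theta-2\sin^2\theta}{1+\tan^2T(\theta)}.$$
In particular $\theta_2=45^\circ$. On $[45^\circ,51^\circ]$ the map $T$ decreases from about $50.4^\circ$ to about $48.2^\circ$. So it maps this interval into itself, and $-1/2<T'<0$ there. Its fixed point satisfies $\sin^3\theta+\sin^2\theta=1$, that is, $\cos^2\theta=z_*$.

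Write $c_k=\cos\theta_k$ and $s_k=\sin\theta_k$. By contraction, $|c_k^2-z_*|\le(\pi/30)2^{2-k}$ for $k\ge2$. Hence
$$\sum_{k=1}^Nc_k^2\le z_*N+1-z_*+\frac\pi{15}\le z_*N+0.8. \tag{4.6}$$

Let $\gamma_k$ be the polar angle of $u_k$. Then $\gamma_1=0$ and $\gamma_k-\gamma_{k-1}=(-1)^k(90^\circ-\theta_k)$. Since $T$ is a decreasing contraction,
$$0<\gamma_{2j+1}-\gamma_{2j-1}=\theta_{2j+1}-\theta_{2j}\le6^\circ\cdot4^{1-j}.$$
Thus $\gamma_k\in[0^\circ,8^\circ]$ for odd $k$ and $\gamma_k\in[39^\circ,53^\circ]$ for even $k$. The slopes $\tan\gamma_k$ lie in $[0,0.15]$ and $[0.8,1.33]$, respectively.

*Points.* Let $\xi(x)$ denote the first coordinate of $x$. Put $X_1=\mathbf e_1$ and $X_{k+1}=X_k+u_k/\cos\gamma_k$, so that $\xi(X_k)=k$. Let $\Gamma$ be the polygonal path through $X_1,\dots,X_{N+1}$.

For $k\le N$, the ray $\{X_{k+1}+tu_k:t>0\}$ does not meet $\Gamma$. Indeed, over successive unit intervals of $\xi$, the vertical gap between the two alternately grows at a rate of at least $0.65$ and shrinks at a rate of at most $0.53$, and it starts by growing. We can therefore choose a smooth function $\Theta:\mathbb R^2\to[0,1]$ that vanishes near $\Gamma$, equals $1$ outside a bounded set, and equals $1$ on the part of the $k$th ray where $\xi\ge k+5/4$, for each $k\le N$.

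Let $R\ge4$ be a large parameter, and put $x_k=RX_k$.

*Local models.* Let $\Phi(0)=0$ and $\Phi'(r)=\min\{r,(4-r)_+\}$ for $r\ge0$, where $t_+=\max\{t,0\}$. Then $\Phi$ is bounded and nondecreasing, and $\Phi(r)=r^2/2$ for $r\le2$. Put $F_1=0$ and $F_{k+1}=F_k-c_k^2/2$. For $k\le N+1$ define
$$K_k=\{x_k+n_k-tu_{k-1}+t'u_k:\ t,t'\ge0\},\qquad Q_k(x)=F_k-\tfrac12+\Phi\big(\operatorname{dist}(x,K_k)\big).$$

The function $Q_k$ is continuously differentiable. The complement of the convex cone $K_k$ splits into regions on which $r=\operatorname{dist}(x,K_k)$ is either affine or the distance to the apex. Thus $Q_k$ is piecewise smooth, and the eigenvalues of its Hessian are among $0$, $\Phi''(r)$ and $\Phi'(r)/r$. It follows that $\nabla Q_k$ is $1$-Lipschitz. Also, $Q_k$ and $\nabla Q_k$ are bounded independently of $R$.

Use orthonormal coordinates with origin $x_k$ and axes $u_{k-1},n_k$. The cone then has apex $(0,1)$ and edge directions $(-1,0)$ and $(s_k,c_k)$. Its distances from the relevant points are as follows.

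- For $t\ge0$, the point $(-t,0)$ is at distance $1$.
- For $0\le t\le1/2$, the point $(t,0)$ projects to the apex, because $ts_k\le c_k$. Its squared distance is $1+t^2$. By convexity, the distance is nondecreasing for all $t\ge0$.
- For $0\le t\le c_k$, the point $t(s_k,c_k)$ projects to the apex, and its squared distance is $s_k^2+(c_k-t)^2$. For $t\ge c_k$ it projects to the second edge, at distance $s_k$.

Consequently $\nabla Q_k(x_k)=-n_k$, and for all $t\ge0$,
$$Q_k(x_k-tu_{k-1})=F_k,\qquad Q_k(x_k+tu_k)=F_{k+1}+\tfrac12(c_k-t)_+^2, \tag{4.7}$$
$$Q_k(x_k+tu_{k-1})\ge F_k+\tfrac12\min\{t^2,\tfrac14\}. \tag{4.8}$$

*The function.* Take a smooth nonnegative partition of unity $\lambda_1,\dots,\lambda_{N+1}$ on $\mathbb R$ such that $\lambda_k=1$ on $[k-\frac14,k+\frac14]$, only $\lambda_k$ and $\lambda_{k+1}$ are nonzero on $[k,k+1]$, $\lambda_1=1$ on $(-\infty,1]$, and $\lambda_{N+1}=1$ on $[N+1,\infty)$. Define $E\in C^2(\mathbb R)$ by $E(1)=0$, $E'(t)=-\sin^2\pi t$ on $[1,N+1]$, and $E'=0$ elsewhere. Then $-N/2\le E\le0$. Set
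$$f(x)=\sum_{k=1}^{N+1}\lambda_k\Big(\frac{\xi(x)}R\Big)Q_k(x)+(N+1)\,\Theta\Big(\frac xR\Big)+\frac1R\,E\Big(\frac{\xi(x)}R\Big).$$
Then $g(x_k)=-n_k$, $f(x_1)=0$ and $f(x_k)\le0$.

The gradient of $f$ is locally Lipschitz, and almost everywhere
$$\nabla^2f=\sum_k\lambda_k\nabla^2Q_k+O(1/R),$$
uniformly in $x$, with a constant independent of $R$. Hence $g$ is $L$-Lipschitz with $L=1+O(1/R)$. Moreover,
$$f(x)\ge F_{N+1}-\frac12-\frac N{2R}+(N+1)\,\Theta(x/R). \tag{4.9}$$
Since $F_{N+1}\ge-N/2$, we have $f(x)>0$ wherever $\Theta(x/R)=1$. In particular $\Omega$ is bounded.

*Exactness of the steps.* Fix $k\le N$. On the segment from $x_k$ to $x_{k+1}$ the term containing $\Theta$ vanishes, and $\lambda_k=1$ within distance $c_k\le R/4$ of $x_k$. Thus (4.7), applied to $Q_k$ and $Q_{k+1}$, gives
$$f(x_k+tu_k)=F_{k+1}+\tfrac12(c_k-t)_+^2+\frac1R\,E\Big(k+\frac{t\cos\gamma_k}R\Big),\qquad0\le t\le\ell_k=\frac R{\cos\gamma_k}.$$
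The derivative in $t$ is negative for $0\le t<\ell_k$ and zero at $t=\ell_k$.

Now let $x=x_{k+1}+tu_k$ with $t>0$, and put $v=t\cos\gamma_k/R$. If $v\ge1/4$, then $\Theta(x/R)=1$, so $f(x)>0\ge f(x_{k+1})$. If $v\le1/4$, then $\lambda_{k+1}=1$ at $x$, and $E(k+1)-E(k+1+v)\le2v^2$. By (4.8),
$$f(x)-f(x_{k+1})\ge\tfrac12\min\{t^2,\tfrac14\}-\frac{2v^2}R>0.$$
So $x_{k+1}$ is both the first stationary point and the unique global minimizer on the search ray. By Lemma 4.1, both methods generate $x_1,\dots,x_{N+1}$, and $\|g_k\|=1$ at these points.

Finally, (4.6) and (4.9) give
$$2L\,(f(x_1)-f_{\inf})\le\big(1+O(1/R)\big)\big(z_*N+1.8+N/R\big).$$
For large $R$ the right side is at most $z_*N+2$, which proves (4.5). □

**Remark 4.1.** The order $1/N$ in (3.4) is also attained under the inexact searches. Let $h(t)=-t+\frac12(t-N-2)_+^2$. On this function, the Armijo search started at $t=1$ takes $N$ unit steps with $|h'|=1$, while $L=1$ and $h(1)-\inf h=N+3/2$.

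For the Wolfe search, use the points $X_k$ above and
$$f(x)=2h(\xi(x))+\sum_{k=1}^{N+1}\zeta\big(4(x-X_k)\big)\,(2\mathbf e_1-n_k)^T(x-X_k).$$
Here $g(X_k)=-n_k$ and $\Delta_k=2\ge b_k\ell_k$. By Lemma 4.1, these points form a Wolfe run for all $0<\rho<\sigma<1$. The Lipschitz constant is bounded independently of $N$, and $f(X_1)-f_{\inf}=O(N)$.

## 5. Image denoising problems

In [7] the two methods are applied to the smooth model of Cai, Chan and Morini [21] for removing salt-and-pepper noise. Let $\mathscr A$ be the rectangular pixel grid, and let $\mathscr N\subset\mathscr A$ be the set of pixels marked as noisy. For a pixel $i$, let $\mathscr V_i$ be the set of its horizontal and vertical neighbors in $\mathscr A$, and let $y_i$ be its observed value. The objective is
$$F_\alpha(x)=\sum_{i\in\mathscr N}\Big(2\sum_{j\in\mathscr V_i\setminus\mathscr N}\varphi_\alpha(x^{(i)}-y_j)+\sum_{j\in\mathscr V_i\cap\mathscr N}\varphi_\alpha(x^{(i)}-x^{(j)})\Big), \tag{5.1}$$
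where $x=(x^{(i)})_{i\in\mathscr N}$, $\varphi_\alpha(t)=\sqrt{t^2+\alpha}$ and $\alpha>0$.

**Corollary 5.1.** *Suppose that $\emptyset\ne\mathscr N\ne\mathscr A$. From any starting point, SRMIL and SMRMIL with the standard Wolfe, standard Armijo or exact search converge R-linearly to the unique minimizer of (5.1).*

*Proof.* The function $F_\alpha$ is a positive combination of the values of $\varphi_\alpha$ at the components of an affine map $x\mapsto Ax-y'$. If $Ax=0$, then $x$ is constant on each connected component of $\mathscr N$ and vanishes at every noisy pixel adjacent to a clean one. Each component contains such a pixel, so $A$ is injective.

Since $\varphi_\alpha(t)\ge|t|$ and $0<\varphi_\alpha''\le\alpha^{-1/2}$, the function $F_\alpha$ is coercive, and its Hessian is bounded and positive definite everywhere. So (B1) and (B3) hold, and there is a unique minimizer $x^*$. On the compact convex set $\Omega$ the Hessian is at least $mI$ for some $m>0$. Therefore, on $\Omega$,
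$$\frac m2\|x-x^*\|^2\le F_\alpha(x)-F_\alpha(x^*)\le\frac1{2m}\|\nabla F_\alpha(x)\|^2.$$
The assertion follows from Theorem 3.3(ii). □

## 6. Conclusions

Under the standard Wolfe and Armijo searches, the SRMIL and SMRMIL methods satisfy $\liminf\|g_k\|=0$ for every continuously differentiable function that is bounded below. Their bounded runs converge on KL functions. All cluster points are stationary under the Armijo search, but not always under the Wolfe search. With a Lipschitz gradient, both methods satisfy the standard rates of steepest descent up to absolute constants, without restarts or truncation. Under exact search, the best constant in the nonconvex bound is $2(1+p)$.

Two questions remain open here. For the Wolfe and Armijo searches we have shown that the order of (3.4) is sharp, but we have not determined the best constants. Also, the steps in Theorem 4.1 are local minimizers on the search rays but need not be the first ones, so that example does not settle the behavior of Wolfe searches that always stop at the first local minimizer.
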